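# Density and Hazard Rate Estimation for Informatively Censored α-mixing Data Using Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider right censored stationary survival times when each censoring time may depend in an unknown way on its own survival time, but not otherwise on the sequence. For independent survival times, the survival distribution is then not identified in general. We show that serial dependence can restore identification. Suppose that the α-mixing coefficients are summable and that consecutive survival times have a copula in a regular parametric family that excludes independence, such as the Gaussian or the Clayton family. Consider a compact window on which the copula is smooth, the density is $s$-Hölder, and both the density and the probability of escaping censoring are bounded away from zero. On such a window, the minimax mean integrated squared error for the density and the hazard rate is of order $n^{-2s/(2s+3)}$. Without a copula model, we give a necessary and sufficient condition for identification when every survival time has a positive probability of being observed. We also give a test of independent, i.i.d. and continuous censoring that is valid at every sample size. For α-mixing data with continuous observed times and a proper Kaplan–Meier limit, it detects every alternative in this model that any test can detect.

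*Key words and phrases.* Informative censoring, Kaplan–Meier, density and hazard function, copula, identifiability, minimax rate, α-mixing.

## 1 Introduction

Subjects often leave a survival study for reasons related to their prognosis, and their survival times are often dependent. The first feature is usually assumed away and the second is treated as a nuisance. This paper gives conditions under which the second feature can be used to correct for the first.

We first fix the notation and recall what is known. Let $(T_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of positive survival times with distribution function $F$, density $f$ and hazard rate $h=f/(1-F)$. The censoring times are $C_i\in[0,\infty]$. We observe $Y_i=(X_i,\delta_i)$ for $1\le i\le n$, where $X_i=\min(T_i,C_i)$ and $\delta_i=1(T_i\le C_i)$. Let $H$ be the distribution of $X_i$, and let $H^1$ and $H^0$ be its uncensored and censored parts. Put $\bar H=1-H$ and $\tau=\sup\{t:H(t)<1\}$.

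**Definition 1.** Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(T_j,j\le0)$ and $B\in\sigma(T_j,j\ge k)$. The sequence is α-mixing if $\alpha(k)\to0$.

For ergodic data with continuous $H$, the Kaplan–Meier estimator converges on $[0,\tau)$ to
$$F_{KM}(t)=1-\exp\Big(-\int_0^t dH^1/\bar H\Big).$$
This limit is $F$ under independent censoring. That assumption underlies the theory for dependent survival times in Ying and Wei (1994) and Cai (1998). Bouezmarni and Rombouts (2006) smooth the Kaplan–Meier estimator with a gamma kernel. They give a mean integrated squared error of order $n^{-4/5}$ for twice differentiable functions, when $\alpha(k)=O(k^{-\beta})$ with $\beta>3$ and the censoring times are i.i.d. and independent of the survival times. Their setting is asymmetric: the survival times have memory and the censoring times have none. We keep this asymmetry and drop the independence between $T_i$ and $C_i$.

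For i.i.d. pairs $(T_i,C_i)$ this cannot be done. Tsiatis (1975) showed that independent censoring is untestable, and Peterson (1976) gave the sharp bounds on $F$; see also Overgaard and Hansen (2019). The known remedies restrict the link between $T_i$ and $C_i$. Zheng and Klein (1995) take its copula as known, and Czado and Van Keilegom (2023) use parametric copulas and margins. Heckman and Honoré (1989) and Abbring and van den Berg (2003) use covariates or repeated spells in structured competing risks models. For bivariate data, Pruitt (1993) showed that the usual independence assumption is stronger than identification requires.

The closest ideas come from the missing data literature. Brown (1990) lets a Gaussian measurement be missing according to its own value. D'Haultfœuille (2010) and Li, Miao, Shpitser and Tchetgen Tchetgen (2023) identify such models from an auxiliary variable under a completeness condition. We borrow this idea, with the neighbouring observations as the auxiliary variable.

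Our main result, Theorem 1, leaves the link between $T_i$ and $C_i$ unspecified. It assumes summable mixing coefficients and a regular parametric copula for $(T_i,T_{i+1})$, in the spirit of Chen and Fan (2006). On a compact window where $f$ is $s$-Hölder and positive and censoring is not certain, the minimax risk for $f$ and $h$ is of order $n^{-2s/(2s+3)}$. For $s=2$, the price of dropping independent censoring is thus the passage from $n^{-4/5}$ to $n^{-4/7}$. We are not aware of an earlier minimax rate for these functions with an unspecified link.

Theorems 2 and 3 use no copula model, but require that every survival time can be observed. Theorem 2 describes all models that have the same observable law. Theorem 3 shows, for α-mixing data under mild regularity conditions, that independent censoring can be refuted exactly when the survival times are not i.i.d.

Section 2 defines the model and the estimators. Section 3 gives the rates and the identification result. Section 4 presents the test, and Section 5 concludes. All proofs are in the appendix.

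## 2 Minimum distance estimators

**Condition 1.**

(C1) The sequence $(T_i)$ is strictly stationary, with law $P$ and marginal density $f$.

(C2) Given the whole sequence $(T_j)$, the $C_i$ are independent and $C_i$ has law $Q(T_i,\cdot)$, for an unknown Markov kernel $Q$.

(C3) The function $\pi(t)=Q(t,[t,\infty])$ is positive for $F$-almost every $t$.

Independent censoring is the case $Q(t,\cdot)=G$. Condition (C3) is not needed for the first estimator below, so that estimator allows a finite follow-up.

Let $c$ be the copula density of $(T_0,T_1)$, and let $\nu$ be the law of $(X_0,X_1)$ restricted to the event $\delta_0=\delta_1=1$. By (C2), $H^1(dx)=\pi(x)f(x)\,dx$ and
$$\nu(dx,dy)=c(F(x),F(y))\,H^1(dx)\,H^1(dy).\tag{1}$$
Both $\nu$ and $H^1$ can be estimated, and $Q$ does not appear in (1). This is a form of the classical invariance of odds ratios under selection. When $c\equiv1$ the identity says nothing about $F$. Otherwise it is an equation for $F$.

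Fix a window $W=[x_0,x_1]\subset[0,\infty)$, a compact interval $J\subset[0,1)$, and constants $s>0$ and $0<\varepsilon<1<M$. Write $\|\cdot\|$ for the norm of $L_2(W)$. Write $\|\cdot\|_s$ for the Hölder norm on $W$, which bounds the derivatives of order less than $s$ and the Hölder constant of order $s-\lceil s\rceil+1$ of the last one. Let $\mathcal F$ be the set of functions $F:W\to J$ with $F'\ge\varepsilon$ and $\|F'\|_s\le M$. It is compact in $C^1(W)$. Let $\{c_\theta,\theta\in\Theta\}$ be a family of symmetric copula densities, with $\Theta\subset\mathbb R^d$ compact, and put
$$R_{\theta,F}(x,y)=c_\theta(F(x),F(y)).$$

Let $\mu_n$ and $\nu_n$ be the empirical versions of $H^1$ and $\nu$, restricted to $W$ and $W^2$. Divide $W$ into $m=\lceil n^{1/(2s+3)}\rceil$ cells $W_j$ of equal length. For a signed measure $\eta$ on $W^2$, put
$$|\eta|_m^2=m\sum_{j=1}^m\int_W\eta(W_j\times[x_0,t])^2\,dt .$$
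We take a measurable minimizer
$$(\hat\theta,\hat F)\in\arg\min_{\Theta\times\mathcal F}\ \big|\nu_n-R_{\theta,F}\cdot(\mu_n\otimes\mu_n)\big|_m,\tag{2}$$
and set $\hat f=\hat F'$ and $\hat h=\hat f/(1-\hat F)$.

The second estimator uses no copula family. Fix a countable algebra that generates $\sigma(Y_j,j\ne0)$ and whose events depend on finitely many coordinates. Let $(A_l,t_l)_{l\ge1}$ run through all pairs formed by such an event and a positive rational number. Allowing repetitions, we can arrange that $A_l$ depends only on the $Y_j$ with $0<|j|\le l$. Let $Z_{il}$ be the indicator of $A_l$ shifted to time $i$.

Take nested partitions of $(0,\infty)$ into $N$ intervals that generate the Borel sets, with $N=N_n\to\infty$ and $N^5/n\to0$. Let $H^1_n$ be the empirical version of $H^1$. Among the step functions $0\le w\le N$ on the $N$th partition with $\int w^2dH_n^1\le M+1$, let $\hat w$ minimize
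$$\sum_{l\le N}2^{-l}\Big|\frac1{n-2N}\sum_{i=N+1}^{n-N}(\delta_iw(X_i)-1)Z_{il}\Big|.\tag{3}$$
Put $\check F(t)=\int_0^t\hat w\,dH_n^1$. This construction follows the compact sieve method of Newey and Powell (2003).

## 3 Convergence properties

The next condition says that a change of marginal distribution cannot imitate a change of copula. In it, $J_0$ is any nondegenerate compact subinterval of $J$.

**Condition 2.**

(D1) The function $c_\theta(u,v)$ is positive and infinitely differentiable for $\theta$ in a neighbourhood of $\Theta$ and $u,v\in J$, and $\partial_u\partial_v\log c_\theta$ does not vanish there.

(D2) Let $\theta,\tilde\theta\in\Theta$, and let $\gamma:J_0\to J$ be $C^1$ with $\gamma'>0$. If $c_\theta(u,v)=c_{\tilde\theta}(\gamma(u),\gamma(v))$ on $J_0^2$, then $\theta=\tilde\theta$ and $\gamma$ is the identity.

(D3) Let $\theta\in\Theta$ and $e\in\mathbb R^d$, and let $g$ be smooth on $J_0$. If $e\cdot\partial_\theta c_\theta+g(u)\partial_uc_\theta+g(v)\partial_vc_\theta=0$ on $J_0^2$, then $e=0$ and $g=0$.

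(D4) For each $\theta\in\Theta$, $\int_0^1(c_\theta(u,v)-c_\theta(u',v))^2/c_\theta(u',v)\,dv=O((u-u')^2)$ uniformly in $u,u'\in J$.

Let $\mathcal P$ be the class of all pairs $(P,Q)$ that satisfy (C1), (C2) and
$$F|_W\in\mathcal F,\qquad c\in\{c_\theta,\theta\in\Theta\},\qquad\sum_{k\ge1}\alpha(k)\le M,\qquad\pi\ge\varepsilon\ \text{on }W.$$
The sequence need not be Markov, and $Q$ need not be smooth. As in Bouezmarni and Rombouts (2006), $L$ stands for either $f$ or $h$.

**Theorem 1. (minimax mean integrated squared error)**

*(i) Under (D1)–(D3) there is a constant $K$ such that, uniformly over $\mathcal P$,*
$$E\|\hat L-L\|^2\le Kn^{-2s/(2s+3)},\qquad E\|\hat F-F\|^2+E|\hat\theta-\theta|^2\le Kn^{-(2s+2)/(2s+3)}.$$

*(ii) Assume (D1) and (D4). Suppose that $\mathcal P$ contains a Markov chain with independent censoring for which $G$ is continuous, $0<G(x_1)<1-\varepsilon$, $\min_Wf>\varepsilon$ and $\|f\|_s<M$. Then*
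$$\liminf_{n\to\infty}\ n^{2s/(2s+3)}\inf_{\tilde L}\sup_{\mathcal P}E\|\tilde L-L\|^2>0,$$
*where the infimum is over all estimators. The rate for $F$ in (i) is optimal as well. These lower bounds hold already among Markov chains with the same $\theta$ and the same law of $Y_0$ as the given one.*

The exponent has a simple explanation. Identity (1) carries information on the values of $F$, as a regression would, so $f$ has to be estimated as a derivative. The theorem uses nothing about the data outside $W$.

We now remove the copula family. A *model* is a pair $(P,Q)$ that satisfies all of Condition 1. After a change on a null set, we take $\pi>0$ everywhere. Two models are *equivalent* if they give the same law to the sequence $(Y_i)$. Let $\mathcal G=\sigma(T_j,j\ne0)$ and $Q^0(t,B)=Q(t,B\cap[0,t))$.

**Definition 2.** The law $P$ is *complete* if the only function $r>0$ with $E(r(T_0)\mid\mathcal G)=1$ is $r=1$, up to $F$-null sets.

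**Theorem 2. (identification)**

*Let $(P,Q)$ be a model. Let $\tilde Q$ be a kernel with $\tilde\pi>0$, and put $r=\pi/\tilde\pi$. There is a model $(\tilde P,\tilde Q)$ equivalent to $(P,Q)$ if and only if*
$$E\big(r(T_0)\tilde Q^0(T_0,B)\mid\mathcal G\big)=E\big(Q^0(T_0,B)\mid\mathcal G\big)\quad\text{for all Borel sets }B.\tag{4}$$
*In that case, for every finite $S\subset\mathbb Z$, the law of $(T_i)_{i\in S}$ under $\tilde P$ has density $\prod_{i\in S}r(T_i)$ with respect to its law under $P$.*

*Consequently, $F$ is identified among all models, for every $Q$ satisfying (C3), if and only if $P$ is complete.*

An i.i.d. sequence is not complete, and then (4) only fixes $H^0$. This is the situation of Tsiatis and Peterson. Dependence alone does not imply completeness. If the $T_i$ are emitted by a hidden chain with finitely many states, any small bounded $r-1$ that is orthogonal to the emission densities violates Definition 2. Two standard families satisfy all our conditions.

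**Proposition 1. (Gaussian and Clayton copulas)**

*Condition 2 holds for the following families.*

*(a) The Gaussian copulas, with correlation in a compact subset of $(-1,1)\setminus\{0\}$, when $J\subset(0,1)$.*

*(b) The Clayton survival copulas, given by $P(T_0>x,T_1>y)=((1-F(x))^{-\theta}+(1-F(y))^{-\theta}-1)^{-1/\theta}$, with $\theta$ in a compact subset of $(0,\infty)$.*

*Every stationary sequence for which $(T_0,T_1)$ has one of these copulas is complete.*

Case (a) covers the dependence structure in the simulations of Bouezmarni and Rombouts (2006), on windows away from the origin. Case (b) is the gamma frailty copula, and there $W$ may contain the origin. The Markov chains of both families are geometrically mixing; see Chen, Wu and Yi (2009) for (b). Hence any smooth $F$ with $F(W)\subset J$ and $f>0$ on $W$ yields a chain as in Theorem 1(ii), once $\varepsilon$ is small and $M$ is large.

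**Proposition 2. (consistency without a copula model)**

*Assume Condition 1. If $P$ is complete, $\sum\alpha(k)<\infty$ and $E(1/\pi(T_0))\le M$, then $\sup_t|\check F(t)-F(t)|\to0$ in probability.*

## 4 A finite sample test of independent censoring

Under independent censoring, the neighbours of a subject say nothing about its risk of being censored. We therefore use log-rank statistics with the roles of failure and censoring exchanged.

Let $\mathcal I_l$ be the set of multiples of $l+1$ in $[l+1,n-l]$. Let $\bar Z_l(x)$ be the average of $Z_{jl}$ over the $j\in\mathcal I_l$ with $X_j\ge x$. Put
$$S_l=\sum_{i\in\mathcal I_l}(1-\delta_i)\,1(X_i\le t_l)\,\big(Z_{il}-\bar Z_l(X_i)\big).$$
For a level $a\in(0,1)$, the test rejects if $S_l^2>\frac n2\log(2^{l+1}/a)$ for some $l$.

**Theorem 3. (level and power)**

*(i) Suppose that the $C_i$ are i.i.d., have no atom in $[0,\infty)$, and are independent of the survival times. Then the test rejects with probability at most $a$, for every $n$ and every joint law of the survival times.*

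*(ii) Assume Condition 1, $\alpha(k)\to0$, $H$ continuous and $F_{KM}(\tau-)=1$. Then either the test almost surely rejects for all large $n$, or the model is equivalent to one with independent censoring as in (i). If $P$ is complete, the first case occurs whenever $F_{KM}\ne F$.*

*(iii) Let $P$ satisfy (C1) and be α-mixing. There is a kernel $Q$ as in (ii) for which the first case occurs if and only if the survival times are not i.i.d.*

In the second case of (ii), no test of level $a$ has power above $a$. So the test detects every alternative covered by (ii) that can be detected at all. For complete sequences, this includes every such alternative under which the Kaplan–Meier estimator is inconsistent.

## 5 Conclusion

We have studied censoring that depends in an unknown way on the subject's own survival time. With summable mixing coefficients and a regular parametric serial copula, the density and the hazard rate can be estimated on a compact window at the minimax rate $n^{-2s/(2s+3)}$. Without a copula model, and when every survival time can be observed, completeness is the exact condition for identification.

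Condition (C2) is a real restriction. It excludes, for instance, censoring that depends directly on a shared frailty. The estimator (2) requires $s$, $\varepsilon$ and $M$, and we claim no rate for the estimator (3). Adaptation, rates for nonparametric copula classes and numerical performance remain to be studied.

## Appendix

The letter $K$ denotes constants that may change from line to line and do not depend on $n$ or on the element of $\mathcal P$. We begin with three lemmas. The first is a known argument; see Rio (2017, Chapter 1).

**Lemma 1.** *Assume (C1), (C2) and $\sum\alpha(k)\le M$. Let $\xi_i=(Y_{i-l},\dots,Y_{i+l})$ with $l\ge1$, and let $B_1,\dots,B_q$ be disjoint sets. Then, with $K$ depending only on $M$,*
$$\sum_j\mathrm{Var}\Big(\frac1n\sum_{i=1}^n1(\xi_i\in B_j)\Big)\le\frac{Kl}n .$$

**Proof.** Given $(T_j)$, the $Y_i$ are independent and the law of $Y_i$ depends only on $T_i$. So the mixing coefficients of $(Y_i)$ are at most $\alpha(k)$, and those of $(\xi_i)$, say $\alpha_\xi(k)$, have sum at most $l/2+M$. Let $\phi=\sum_j\epsilon_j1_{B_j}$, with independent random signs $\epsilon_j$. Averaging over the signs gives
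$$\sum_j\mathrm{Cov}(1_{B_j}(\xi_0),1_{B_j}(\xi_k))=E_\epsilon\,\mathrm{Cov}(\phi(\xi_0),\phi(\xi_k)).$$
Since $|\phi|\le1$, this is at most $1$ for $k=0$ and at most $4\alpha_\xi(k)$ in absolute value for $k\ge1$. Sum over the lags. ■

**Lemma 2.** *Let $m\ge2\lceil s\rceil+1$ and $\|g\|_{s+1}\le K$, and let $z_j$ belong to the closure of $W_j$. Then*
$$\|g\|^2\le K\Big(\frac1m\sum_jg(z_j)^2+m^{-2s-2}\Big),\qquad\|g'\|\le K(m\|g\|+m^{-s}).$$

**Proof.** Put $q=\lceil s\rceil$. On a block of $2q+1$ consecutive cells containing $W_j$, the function $g$ is within $Km^{-s-1}$ of a Taylor polynomial of degree $q$. The $q+1$ points $z_i$ in alternate cells of the block are at least one cell length apart. By Lagrange's formula, the polynomial is bounded on the block by $K$ times its largest absolute value at these points. Each $z_i$ is used for boundedly many $j$, which proves the first inequality.

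On $W_j$, the derivative of the polynomial is within $Km^{-s}$ of $g'$. Its $L_2(W_j)$ norm is at most $Km$ times that of the polynomial. This proves the second inequality. ■

The next lemma shows that (1) can be inverted stably, with no smoothness of $\pi$.

**Lemma 3.** *Assume (D1)–(D3). For all $(\theta,F)$ and $(\tilde\theta,\tilde F)$ in $\Theta\times\mathcal F$, and all measurable $p$ with $\varepsilon^2\le p\le M$,*
$$|\theta-\tilde\theta|+\|F-\tilde F\|\le KD,\qquad D^2=\int_W\int_W\Big(\int_{x_0}^t(R_{\theta,F}-R_{\tilde\theta,\tilde F})(x,y)\,p(y)\,dy\Big)^2dx\,dt .$$

**Proof.** Suppose not. Then there are sequences with $d_k=|\theta_k-\tilde\theta_k|+\|F_k-\tilde F_k\|>0$ and $D_k/d_k\to0$. We pass to subsequences freely. We may assume that $(\theta_k,F_k)\to(\theta,F)$ and $(\tilde\theta_k,\tilde F_k)\to(\tilde\theta,\tilde F)$ in $\Theta\times C^1(W)$, and that $p_k\to p$ weak-star in $L_\infty$, with $p\ge\varepsilon^2$.

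Since $d_k$ is bounded, $D_k\to0$. Hence $\int_{x_0}^t(R_{\theta,F}-R_{\tilde\theta,\tilde F})(x,y)p(y)\,dy=0$ for all $x$ and $t$, and so $R_{\theta,F}=R_{\tilde\theta,\tilde F}$. Condition (D2), with $J_0=F(W)$ and $\gamma=\tilde F\circ F^{-1}$, gives $\theta=\tilde\theta$ and $F=\tilde F$.

Put $e_k=(\theta_k-\tilde\theta_k)/d_k$ and $g_k=(F_k-\tilde F_k)/d_k$, so that $|e_k|+\|g_k\|=1$. Let $\rho_0,\rho_1,\rho_2$ be the derivatives $\partial_\theta c,\partial_uc,\partial_vc$ at $(\theta,F(x),F(y))$. By the mean value theorem,
$$\frac{R_{\theta_k,F_k}-R_{\tilde\theta_k,\tilde F_k}}{d_k}=e_k\cdot\rho_0+g_k(x)\rho_1+g_k(y)\rho_2+o(1)\big(1+|g_k(x)|+|g_k(y)|\big),$$
uniformly in $x$ and $y$. Therefore
$$g_k(x)\int_{x_0}^t\rho_1p_k\,dy+\int_{x_0}^t\big(e_k\cdot\rho_0+g_k(y)\rho_2\big)p_k\,dy\longrightarrow0\quad\text{in }L_2(W^2).\tag{5}$$

We may assume that $e_k\to e$ and that $g_kp_k$ converges weakly in $L_2$. Both integrals in (5) then converge pointwise in $(x,t)$. They are equicontinuous, so they converge uniformly. Let $\beta(x,t)=\int_{x_0}^t\rho_1p\,dy$ be the limit of the first. It follows that $g_k(x)\beta(x,t)$ converges in $L_2(W^2)$.

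By (D1), there is no $x$ for which $\rho_1(x,\cdot)$ vanishes identically. So the continuous function $x\mapsto\int_W\beta(x,t)^2dt$ has a positive minimum. Hence $g_k$ converges *strongly* in $L_2$ to some $g$. In particular $|e|+\|g\|=1$, and the weak limit of $g_kp_k$ is $gp$. Passing to the limit in (5) and differentiating in $t$, we get
$$e\cdot\rho_0(x,y)+g(x)\rho_1(x,y)+g(y)\rho_2(x,y)=0\quad\text{almost everywhere.}$$

Given $x'\in W$, choose $y$ such that $\rho_1(x',y)\neq0$ and this identity holds for almost every $x$. Solving for $g(x)$ shows that, near $x'$, $g$ is almost everywhere equal to a smooth function of $F(x)$. So (D3) applies and gives $e=0$ and $g=0$, a contradiction. ■

### Proof of Theorem 1

**Upper bound.** The losses are bounded, so we may assume that $n$ is large. Let $\mu$ be the restriction of $H^1$ to $W$, and restrict $\nu$ to $W^2$. The density $p=\pi f$ of $\mu$ lies in $[\varepsilon^2,M]$. Put
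$$\Delta_n=|\nu_n-\nu|_m+\sup_{\Theta\times\mathcal F}\big|R\cdot(\mu_n\otimes\mu_n-\mu\otimes\mu)\big|_m .$$
We first show that
$$E\Delta_n^2\le Km/n.\tag{6}$$

For fixed $t$ the sets $W_j\times[x_0,t]$ are disjoint, so Lemma 1 bounds the first term as required. For the second term, put $\zeta=\mu_n-\mu$ and write
$$\mu_n\otimes\mu_n-\mu\otimes\mu=\zeta\otimes\mu_n+\mu\otimes\zeta.$$
The functions $R$ are uniformly bounded and uniformly Lipschitz, $\mu_n$ has mass at most one, and $\mu(W_j)\le K/m$. Integrating by parts in $x$ and in $y$, respectively, gives
$$\Big|\int_{W_j\times[x_0,t]}R\,d(\zeta\otimes\mu_n)\Big|\le K|\zeta(W_j)|+K\int_{W_j}|\zeta(W_j\cap(x,x_1])|\,dx,$$
$$\Big|\int_{W_j\times[x_0,t]}R\,d(\mu\otimes\zeta)\Big|\le\frac Km\Big(|\zeta([x_0,t])|+\int_{x_0}^t|\zeta((y,t])|\,dy\Big).$$
The right-hand sides do not depend on $(\theta,F)$. By Lemma 1, $\sum_jE\zeta(W_j)^2\le K/n$, and $E\zeta(B)^2\le K/n$ for every Borel set $B$. The Cauchy–Schwarz inequality now gives (6).

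Let $R$ be the true function and let $\hat R=R_{\hat\theta,\hat F}$. By (1), $\nu=R\cdot(\mu\otimes\mu)$. The definition (2) and the triangle inequality give
$$|(\hat R-R)\cdot(\mu\otimes\mu)|_m\le2\Delta_n.$$

Put $g_t(x)=\int_{x_0}^t(\hat R-R)(x,y)\,\mu(dy)$. Then $\|g_t\|_{s+1}\le K$, because $c_\theta$ is smooth and $\|F\|_{s+1}$ is bounded on $\mathcal F$. By the mean value theorem, $\int_{W_j}g_t\,d\mu=g_t(z_j)\mu(W_j)$ for some $z_j$ in the closure of $W_j$. Moreover $\mu(W_j)\ge1/(Km)$. The first part of Lemma 2, integrated over $t$, gives
$$\int_W\|g_t\|^2dt\le K(\Delta_n^2+m^{-2s-2}).$$
By Lemma 3 and (6),
$$E|\hat\theta-\theta|^2+E\|\hat F-F\|^2\le K(m/n+m^{-2s-2}).$$
The second part of Lemma 2 then gives $E\|\hat f-f\|^2\le K(m^3/n+m^{-2s})$. Finally, $|\hat h-h|\le K(|\hat f-f|+|\hat F-F|)$ because $\max J<1$. The choice of $m$ proves (i).

**Lower bound.** Let $F_0$, $f_0$, $G$ and $c=c_\theta$ belong to the given chain. Choose $x_0<y_0<y_1<x_1$ with $G(y_0)>0$. Divide $[y_1,x_1]$ into $m$ cells $B_j$ of length $b$. Let $\varphi\ne0$ be smooth with support in $(0,1)$. For $\sigma\in\{0,1\}^m$ and a small constant $\eta>0$, put
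$$\Delta_\sigma(t)=\eta\,b^{s+1}\sum_j\sigma_j\,\varphi\Big(\frac{t-y_1}b-j+1\Big),\qquad F_\sigma=F_0+\Delta_\sigma,\qquad f_\sigma=F_\sigma'.$$
Let $T_i=F_\sigma^{-1}(U_i)$, where $(U_i)$ is the stationary Markov chain with uniform margins and copula $c$. Let $Q_\sigma$ be the conditional law of $C$ given $T$ under the joint law
$$\Big(f_0(t)+\frac{1(x\le y_0)}{G(y_0)}\,\Delta_\sigma'(t)\Big)\,dt\,G(dx).\tag{7}$$
For small $\eta$ this is a probability measure with margins $F_\sigma$ and $G$. We have $\|\Delta_\sigma'\|_s\le K\eta$ and $\pi_\sigma=(1-G)f_0/f_\sigma$ on $W$. So all these pairs belong to $\mathcal P$ when $\eta$ is small.

The perturbation of the density is of order $b^s$, but it affects only subjects censored before $y_0$. We now show that the data feel it only at order $b^{s+1}$. If $C_i\le y_0$ and $T_i\in[y_1,x_1]$, define $V_i$ by
$$F_0(V_i)=F_0(T_i)+\Delta_\sigma(T_i)/G(y_0).$$
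Otherwise put $V_i=T_i$. The map $(T_i,C_i)\mapsto(V_i,C_i)$ is a bijection, and it keeps the first coordinate in its cell. By (7), the pair $\omega_i=(V_i,C_i)$ has law $F_0\otimes G$ for every $\sigma$. Since $y_0<y_1$, we have $Y_i=(\min(V_i,C_i),1(V_i\le C_i))$. So the data are a function of $\omega_1,\dots,\omega_n$ that does not depend on $\sigma$, and the law of $Y_0$ is the same for all $\sigma$.

Write $F_\sigma(T_i)=\psi_\sigma(\omega_i)$. This variable is uniform, and
$$|\psi_\sigma(\omega_i)-F_0(V_i)|\le K\eta b^{s+1}.$$
If $V_i\in B_j$, then $\psi_\sigma(\omega_i)$ lies in $J$ and the function $\psi_\sigma$ depends there on $\sigma_j$ only. Outside the cells it does not depend on $\sigma$. By (C2) and the Markov property, $(\omega_1,\dots,\omega_n)$ has density
$$\prod_{i<n}c\big(\psi_\sigma(\omega_i),\psi_\sigma(\omega_{i+1})\big)$$
with respect to $(F_0\otimes G)^{\otimes n}$.

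Let $\sigma$ and $\sigma'$ differ only in coordinate $j$, and write $c_\sigma=c(\psi_\sigma(\omega_1),\psi_\sigma(\omega_2))$. The Kullback–Leibler divergence between the two laws is $n-1$ times that between the laws of one pair. It is therefore at most
$$n\int\frac{(c_\sigma-c_{\sigma'})^2}{c_{\sigma'}}\,d(F_0\otimes G)^{\otimes2}.$$
The integrand vanishes unless $V_1$ or $V_2$ lies in $B_j$. When both do, it is at most $K\eta^2b^{2s+2}$ by (D1). When only $V_1$ does, $\psi_\sigma(\omega_2)=\psi_{\sigma'}(\omega_2)$, and (D4) bounds the integral over $\omega_2$ by $K\eta^2b^{2s+2}$. The remaining case is symmetric. Since $B_j$ has $F_0$-measure at most $Kb$, the divergence is at most $K\eta^2nb^{2s+3}$. This is at most $1/2$ for small $\eta$.

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Suppose that the target depends on $B_j$ only through $\sigma_j$, that its two versions there are at squared $L_2$ distance at least $\kappa$, and that neighbouring laws have divergence at most $1/2$. Then the maximal risk is at least $m\kappa/16$.

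For $f$ we can take $\kappa$ of order $b^{2s+1}$. The same holds for $h$, because
$$h_\sigma-h_{\sigma'}=(f_\sigma-f_{\sigma'})/(1-F_\sigma)+O(b^{s+1}).$$
For $F$ we can take $\kappa$ of order $b^{2s+3}$. This proves (ii). ■

### Proof of Theorem 2

Assume Condition 1. For a finite set $S$ and a measurable $\phi\ge0$, (C2) gives
$$E\Big(\phi(X_S)\prod_{j\in S}\frac{\delta_j}{\pi(X_j)}\ \Big|\ (T_i)_{i\in\mathbb Z}\Big)=\phi(T_S).\tag{8}$$
We record a consequence for later use. Let $g_1,g_2\ge0$ be $F$-integrable. Then
$$E(g_1(T_0)1_A)=E(g_2(T_0)1_A)\ \text{ for all }A\in\sigma(Y_j,j\ne0)\quad\Longrightarrow\quad E(g_1(T_0)\mid\mathcal G)=E(g_2(T_0)\mid\mathcal G).\tag{9}$$
Indeed, by (8) the two finite measures $A\mapsto E(g_k(T_0)1_A)$, $k=1,2$, agree on the cylinder events of $\mathcal G$.

*Necessity.* Suppose that $(\tilde P,\tilde Q)$ is equivalent to $(P,Q)$. Comparing the laws of $X_S$ on the event that all $\delta_j$, $j\in S$, equal one, we get
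$$\prod_{j\in S}\tilde\pi(t_j)\,\tilde P_S(dt)=\prod_{j\in S}\pi(t_j)\,P_S(dt).$$
This is the stated formula for $\tilde P$. Now let $0\notin S$. Multiply the variable inside the expectation in (8) by $1(X_0\in B,\delta_0=0)$, and take its expectation in both models. This gives
$$E\big(r(T_0)\tilde Q^0(T_0,B)\phi(T_S)\big)=E\big(Q^0(T_0,B)\phi(T_S)\big),$$
which proves (4).

*Sufficiency.* Assume (4). Take $B=[0,\infty)$ and add the identity $r\tilde\pi=\pi$. This gives
$$E(r(T_0)\mid\mathcal G)=1.\tag{10}$$
By (10) and stationarity, the measures $\prod_{i\in S}r(t_i)P_S(dt)$ form a consistent, shift invariant family of probability laws. They define a stationary law $\tilde P$ with marginal density $rf$.

Let $q(t,\cdot)$ and $\tilde q(t,\cdot)$ be the laws of $Y_i$ given $T_i=t$ under $Q$ and $\tilde Q$. The uncensored parts of $r\tilde q$ and $q$ are equal. So (4) gives
$$E\big(r(T_i)\tilde q(T_i,B)\mid T_j,j\ne i\big)=E\big(q(T_i,B)\mid T_j,j\ne i\big).$$
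Replacing one factor at a time, we obtain
$$E\prod_{i\in S}r(T_i)\tilde q(T_i,B_i)=E\prod_{i\in S}q(T_i,B_i).$$
Hence the two models are equivalent.

*Identification.* If $P$ is complete, (10) forces $r=1$, so $\tilde P=P$. Conversely, let $r>0$ satisfy (10) with $r\ne1$. Put $\pi=\min(r,1)/2$ and $\tilde\pi=\pi/r$. Let $Q(t,\cdot)$ put mass $\pi(t)$ at $\infty$ and the rest at $0$, and define $\tilde Q$ likewise from $\tilde\pi$. Then $r(1-\tilde\pi)-(1-\pi)=r-1$, so (4) holds. The equivalent model has marginal density $rf\ne f$. ■

### Proof of Proposition 1

*Gaussian copulas.* Let $\rho$ be the correlation, and put $z=\Phi^{-1}(u)$ and $w=\Phi^{-1}(v)$. Then
$$\log c=\text{const}+Azw-B(z^2+w^2),\qquad A=\frac\rho{1-\rho^2},\qquad B=\frac{\rho A}2 .$$
This gives (D1), since $A\ne0$. Note that $A-2B=\rho/(1+\rho)\ne0$.

In (D2), let $\tilde z(z)$ be $\gamma$ in these coordinates. Taking the mixed derivative gives $A=\tilde A\tilde z'(z)\tilde z'(w)$. So $\tilde z=pz+q$ with $p>0$ and $A=\tilde Ap^2$. The coefficients of $z^2$ give $B=\tilde Bp^2$. Hence $\rho=\tilde\rho$ and $p=1$. The coefficients of $z$ give $q(A-2B)=0$, so $q=0$.

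In (D3), let $g(z)$ be the variation of $z$, and let dots denote the variations of the parameters. The mixed derivative of the variation of $\log c$ gives $\dot A+A(g'(z)+g'(w))=0$. So $g=pz+q$ and $\dot A=-2pA$. The coefficient of $z^2$ gives $\dot B=-2pB$. Thus $B/A=\rho/2$ has zero variation, so $\dot\rho=0$ and $p=0$. As before, $q=0$.

The integral in (D4) equals $\exp(\rho^2(z-z')^2/(1-\rho^2))-1$, which has the required order.

For completeness, write $r$ as a function of $z$. The identity $E(r(T_0)\mid T_1)=1$ says that $r(z)e^{-z^2/(2(1-\rho^2))}$ and $e^{-z^2/(2(1-\rho^2))}$ have the same two-sided Laplace transform. Hence $r=1$.

*Clayton copulas.* Put $\lambda=1/\theta$, $z=(1-u)^{-\theta}-\frac12$ and $w=(1-v)^{-\theta}-\frac12$. Then $z,w\ge\frac12$ and
$$\log c=\log(1+\theta)+(1+\lambda)\big\{\log(z+\tfrac12)+\log(w+\tfrac12)\big\}-(2+\lambda)\log(z+w).\tag{11}$$
This gives (D1). It also shows that $\partial_u\log c$ is bounded on $J\times[0,1)$, which gives (D4).

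In (D2), the mixed derivative gives
$$\frac{2+\lambda}{(z+w)^2}=\frac{(2+\tilde\lambda)\,\tilde z'(z)\tilde z'(w)}{(\tilde z(z)+\tilde z(w))^2}.$$
Taking $w=z$ yields $\tilde z=pz^k$ with $k=((2+\lambda)/(2+\tilde\lambda))^{1/2}$. Substituting back gives $\cosh(kt)=\cosh t$ for $t=\frac12\log(z/w)$. So $k=1$ and $\lambda=\tilde\lambda$. By (11), the ratio $(pz+\frac12)/(z+\frac12)$ is then constant, so $p=1$.

In (D3), let $g(z)$ be the total variation of $z$, including the part due to $\theta$. Put $k=\dot\lambda/(2(2+\lambda))$. The mixed derivative of the variation of (11) gives
$$2k+g'(z)+g'(w)=2\,\frac{g(z)+g(w)}{z+w}.$$
Taking $w=z$ yields $g=pz-kz\log z$. Substituting back gives $k(z-w)\log(z/w)=0$, so $k=0$. The variation of (11) is then
$$(1+\lambda)p\Big(\frac z{z+1/2}+\frac w{w+1/2}\Big)-(2+\lambda)p,$$
which vanishes identically only if $p=0$.

Finally, $E(r(T_0)\mid T_1)=1$ says that the measures $r(z)\,dz$ and $dz$ on $[\frac12,\infty)$ give the same integral to $(z+w)^{-2-\lambda}$, for almost every $w\ge\frac12$. This function is a constant multiple of $\int_0^\infty t^{1+\lambda}e^{-t(z+w)}dt$. Two applications of the uniqueness of Laplace transforms give $r=1$. ■

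### Proof of Proposition 2

Let $\Psi(w)=\sum_{l\le N}2^{-l}|E((\delta_0w(X_0)-1)Z_{0l})|$. Apply Lemma 1 and the Cauchy–Schwarz inequality to the $N$ cells. Uniformly over step functions $0\le w\le N$, they give three approximations:

- The criterion (3) differs from $\Psi(w)$ by $O_P(N\sqrt{N/n})$.
- For fixed $t\le\infty$, $\int_0^tw\,d(H_n^1-H^1)=O_P(N\sqrt{N/n})$.
- $\int w^2d(H_n^1-H^1)=O_P(N^2\sqrt{N/n})$.

All these errors are $o_P(1)$.

We have $\Psi(1/\pi)=0$ and $\int\pi^{-2}dH^1=E(1/\pi(T_0))\le M$. The $H^1$-averages of $1/\pi$ over the cells, truncated at $N$, converge to $1/\pi$ in $L_2(H^1)$. They are therefore admissible with probability tending to one. It follows that $\Psi(\hat w)\to0$ in probability and that $\int\hat w^2dH^1\le M+1+o_P(1)$.

Every subsequence has a further subsequence along which these statements hold almost surely. Along it, let $w\ge0$ be any weak limit point of $\hat w$ in $L_2(H^1)$. Then $E(\pi(T_0)w(T_0)Z_{0l})=EZ_{0l}$ for all $l$. By (9), $E(\pi(T_0)w(T_0)\mid\mathcal G)=1$. Completeness, applied to $(1+\pi w)/2$, gives $w=1/\pi$.

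Hence $\check F(t)\to F(t)$ in probability for each $t\le\infty$. The convergence is uniform because $\check F$ is monotone and $F$ is continuous. ■

### Proof of Theorem 3

(i) Fix $l$. Condition on all survival times and on the $C_j$ with $j\notin\mathcal I_l$. The $Z_{il}$, $i\in\mathcal I_l$, are then constants, and the $C_i$, $i\in\mathcal I_l$, are i.i.d. without finite atoms.

Reveal the observed censoring times in $\mathcal I_l$ in increasing order. All subjects at risk have the same censoring hazard. So, given the history and the time of the next censoring, the censored subject is uniform on the risk set. Thus $S_l$ is a sum of at most $n$ martingale differences, each conditionally confined to an interval of length one. The Azuma–Hoeffding inequality gives $P(|S_l|>y)\le2e^{-2y^2/n}$. The $l$th statistic therefore causes rejection with probability at most $a2^{-l}$. Sum over $l$.

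(ii) For $A\in\sigma(Y_j,j\ne0)$, put $\bar H_A(x)=P(A,X_0>x)$ and $H_A^k(dx)=P(A,X_0\in dx,\delta_0=k)$. Let $d\Lambda=dH^0/\bar H$ on $[0,\tau)$.

The sequence $(Y_i)$ is α-mixing, so every power of the shift is ergodic. Let $t_l<\tau$. By the ergodic and Glivenko–Cantelli theorems, $\bar Z_l\to\bar H_{A_l}/\bar H$ uniformly on $[0,t_l]$, and
$$\frac{S_l}{|\mathcal I_l|}\longrightarrow\sigma_l=H^0_{A_l}([0,t_l])-\int_0^{t_l}\bar H_{A_l}\,d\Lambda\qquad\text{almost surely.}$$
If some $\sigma_l\ne0$, then $|S_l|$ grows linearly and the test rejects for all large $n$.

Suppose now that $\sigma_l=0$ whenever $t_l<\tau$. By a monotone class argument, $dH_A^0=\bar H_A\,d\Lambda$ for every $A\in\sigma(Y_j,j\neq0)$. Define $G$ by $\bar G=1-G=e^{-\Lambda}$ on $[0,\tau)$, with any remaining mass at $\infty$. Since $d\bar H_A=-dH_A^1-dH_A^0$, we have
$$d(\bar H_A/\bar G)=-dH_A^1/\bar G .$$
Moreover $\bar H_A/\bar G\le\bar H/\bar G=1-F_{KM}$, which tends to zero at $\tau$. By (C3), $T_0<\tau$ almost surely. With $r=\pi/\bar G$, it follows that
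$$\frac{\bar H_A(x)}{\bar G(x)}=\int_x^\tau\frac{dH_A^1}{\bar G}=E\big(r(T_0)1(T_0>x)1_A\big).$$
Since $d\Lambda=dG/\bar G$, we obtain
$$E\big(Q^0(T_0,B)1_A\big)=\int_B\frac{\bar H_A}{\bar G}\,dG=E\big(r(T_0)\,G(B\cap[0,T_0))\,1_A\big).$$
By (9), this is (4) for $\tilde Q(t,\cdot)=G$. Theorem 2 gives an equivalent model with independent censoring. Its marginal law is $r\,dF=dH^1/\bar G=dF_{KM}$. If $P$ is complete, then $r=1$ and $F_{KM}=F$.

(iii) If the $T_i$ are i.i.d., then $Z_{0l}$ is independent of $Y_0$ and every $\sigma_l$ vanishes. By the proof of (ii) and by (i), the rejection probability is then at most $a$ for all $n$.

If they are not i.i.d., then $T_0$ is not independent of $\mathcal G$. So there are $t_*>0$ and a Borel set $D\subset(t_*,\infty)$ such that $P(T_0\in D\mid\mathcal G)$ is not constant. When $T_i\in D$, let $C_i$ be uniform on $(0,t_*)$ with probability $1/2$. In all other cases let $C_i=\infty$.

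Then $H$ is continuous and $\pi\ge1/2$. Since $\bar H\le1-F$, we get $\int dH^1/\bar H=\infty$, so $F_{KM}(\tau-)=1$. By (9), some event $A$ of the algebra satisfies $P(A\mid T_0\in D)\ne P(A)$. As $t\downarrow0$,
$$\frac1{H^0([0,t])}\Big(H_A^0([0,t])-\int_0^t\bar H_A\,d\Lambda\Big)\longrightarrow P(A\mid T_0\in D)-P(A)\ne0 .$$
Hence some $\sigma_l$ is nonzero. ■
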